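# Padded sketches: a short proof of $O(m)$-approximate neighbor search for trajectories

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Astefanoaei, Cesaretti, Katsikouli, Goswami and Sarkar state that binary and ordered sketches index $n$ planar trajectories of length $m$ in $O(n)$ words. Their index answers $O(m)$-approximate near neighbor queries in $O(m\log n)$ time and nearest neighbor queries in $O(m\log^2 n)$ time, under the Hausdorff and discrete Fréchet distances.

We give a short, self-contained proof of these bounds, taking the sketches over the cells of shifted grids in place of randomly placed disks. Near neighbor answers are always correct. Nearest neighbor answers are correct with probability at least $9/10$ for each fixed query. Both queries take $O(m\log n)$ expected time with standard hashing, and space is counted in addition to the input. One argument covers both distances, and no reduction from nearest to near neighbors is needed.

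**KEYWORDS:** trajectories, Hausdorff distance, Fréchet distance, nearest neighbor search

## 1 INTRODUCTION

A basic task on a collection of GPS traces is to retrieve one that resembles a query. Comparing the query with every trace is slow. One therefore replaces each trajectory by a *sketch*, a record of the parts of the map that it visits, and looks for an equal sketch. Locality sensitive hashing (LSH) [12] is the usual way to analyze such a search.

**LSH for trajectories.** Astefanoaei et al. [1] record which random disks a trajectory visits, either as a set or in order. Their main result, Theorem 4.11, asserts the bounds quoted in the abstract. Its proof treats the two distances separately and draws on four outside tools:

- a decomposition of Fréchet traversals into stars [8];
- circular range searching;
- the general LSH framework;
- the ring tree reduction from nearest to near neighbors [12].

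**Our contributions.** We prove the bounds without these tools, by studying one trajectory at a time instead of a pair. Call a trajectory *padded* if its vertices keep away from the boundaries of the regions. A padded trajectory has the same sketch as *every* trajectory close to it, in either distance. With grid cells as the regions, we obtain two structures. Each uses $O(n)$ words beyond the input and has $O(m\log n)$ expected query time.

- **Near neighbors.** Each trajectory is stored once, in a grid where it is padded. The answer is always an $O(m)$-approximation (Theorem 4.5).
- **Nearest neighbors.** One balanced tree finds the trajectory whose sketch agrees with that of the query at the finest resolution. For each fixed query, the answer is an $O(m)$-approximation with probability at least $9/10$ (Theorem 5.1).

We change the regions because random disks can leave vertices uncovered. Distant trajectories can then collide, contrary to a claim on which the proof in [1] relies. Section 4.3 gives an example, proves corrected collision bounds, and shows that our near neighbor proof also works with round disks.

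The theorem in [1] names no success probability, and Section 3.2 of that paper reaches $1-1/n$ by paying a factor $\log n$ in space. We avoid this factor for near neighbors. For nearest neighbors we do not, in general, obtain probability $1-1/n$ within $O(n)$ words. Section 5.3 gives the extra space that suffices.

Section 2 credits earlier work and Section 3 fixes the model. The main proof consists of Sections 4.1, 4.2, 5.1 and 5.2.

## 2 RELATED WORKS

The closest work, and the simplest earlier argument we know, is by Driemel and Silvestri [8]. Our ordered sketch on a grid is their hash function. They bound its collision probability under the Fréchet distance by splitting an optimal traversal into stars. Their near neighbor structure needs $O(n\log n)$ words beyond the input to succeed with high probability, and for nearest neighbors they refer to a general reduction. The standard such reduction [11] is a substantial construction, and it adds polylogarithmic factors to the space. Approximation factor $1+\varepsilon$ is known with space exponential in the length of the curves [9] or of the queries [7]. The latter work also derandomizes shifted grids by building a structure for every distinct shift.

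The devices we use are known from other settings. Diagonal shifts with an odd denominator are due to Chan [5], who built on Bern's shifted quadtrees [3]; see also [6]. Extracting a large padded subset and repeating on the remainder is the method of Mendel and Naor [14]. Answering a query by its longest hash agreement appears in LSH Forest [2]. Our tree is a form of the separator search used on compressed quadtrees [10].

Our contribution is to combine these ideas into a direct proof for trajectories. Apart from standard hash tables, everything used is proved below.

## 3 PROBLEM DESCRIPTION AND BACKGROUND

A trajectory is a nonempty finite sequence of points in the plane, called its vertices. The dataset consists of $n\ge2$ trajectories, scaled to lie in the unit square. These trajectories and the query $Q$ have at most $m$ vertices each. We consider two queries.

1. **$(c,r)$-near neighbor**, with $r>0$ fixed in advance. If some data trajectory is within distance $r$ of $Q$, return one within distance $cr$.
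2. **$c$-approximate nearest neighbor.** Return a data trajectory whose distance from $Q$ is at most $c$ times the minimum.

### 3.1 Preliminaries: distance measures

**Definition 3.1 (Hausdorff distance).** $H(T,T')$ is the least $\rho$ such that every vertex of either trajectory is within $\rho$ of a vertex of the other.

**Definition 3.2 (Discrete Fréchet distance).** A *traversal* of $T$ and $T'$ is a sequence of pairs, each containing one vertex of each trajectory. It starts at the two first vertices and ends at the two last vertices. Each step advances by one vertex on one or both trajectories. $F(T,T')$ is the least $\rho$ such that, in some traversal, every pair is at distance at most $\rho$.

### 3.2 Model and dictionaries

As usual for grid hashing, arithmetic and rounding take constant time, and the index of a grid cell fits in $O(1)$ words. Space bounds exclude the read-only input and the $O(m)$ working space of a query.

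Our sketches are sets or sequences of $O(m)$ indices, computable in $O(m)$ expected time. A dictionary on $k\le n$ distinct sketches is a chained hash table. It keeps only a pointer to one trajectory per sketch, and recomputes that sketch to confirm a match. It takes $O(k)$ words, and a lookup takes $O(m)$ expected time and never errs.

For a concrete hash function, view the indices $a_t$ as nonzero residues modulo a sufficiently large prime $q>mn$. Evaluate $\sum_t a_tz^t$ for a sequence, or $\prod_t(z-a_t)$ for a set, at a random $z$, in the manner of [13]. Distinct sketches give distinct polynomials of degree $O(m)$, so their values agree with probability $O(1/n)$. A universal hash function [4] then selects the bucket. A temporary hash table removes duplicates from sets and compares them. All expected running times refer only to this hashing.

## 4 PADDED SKETCHES FOR NEAR NEIGHBORS

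### 4.1 Binary and ordered sketches

Fix a family of regions in the plane. The *type* of a point is the set of regions that contain it.

**Definition 4.1 (Sketches).** The *binary sketch* $S(T)$ is the set of regions containing a vertex of $T$. The *ordered sketch* $OS(T)$ is the sequence of types of the vertices of $T$, with consecutive repeats deleted.

For disks these are the sketches of [1], where we group together the entries and exits that occur between two consecutive vertices. From now on, $(d,\sigma)$ stands for either $(H,S)$ or $(F,OS)$.

**Definition 4.2 (Padding).** $T$ is *$\rho$-padded* if, for each vertex $u$ of $T$, all points within distance $\rho$ of $u$ have the same type as $u$.

**Lemma 4.3.** *For any trajectories $T$ and $T'$:*

1. *If $T$ is $\rho$-padded and $d(T,T')\le\rho$, then $\sigma(T)=\sigma(T')$.*
2. *If the regions have diameter at most $\Delta$ and cover the vertices of both trajectories, then $\sigma(T)=\sigma(T')$ implies $d(T,T')\le\Delta$.*

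*Proof.* (1) A vertex of $T$ and a vertex of $T'$ within distance $\rho$ have the same type. For $H$, the two trajectories therefore have the same set of types, so $S(T)=S(T')$. For $F$, list the common types of the pairs along an optimal traversal. This list arises from the type sequence of either trajectory by repeating entries in place, so $OS(T)=OS(T')$.

(2) For $H$, each vertex lies in some region, and that region contains a vertex of the other trajectory. For $F$, cut both trajectories into maximal runs of equal type. Corresponding runs lie in a common region. Traverse each pair of corresponding runs arbitrarily, and then advance on both trajectories to the next pair. ∎

### 4.2 Storing each trajectory once

Let $p=20m+1$. Let $G(\delta,j)$ be the grid of half-open squares of side $\delta$ with a corner at $(j\delta/p,\ j\delta/p)$. It depends on the integer $j$ only modulo $p$. Its cells will be our regions. The next lemma is Chan's shifting argument [5], applied to $2m$ coordinates.

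**Lemma 4.4.** *A trajectory with at most $m$ vertices is $\frac{\delta}{3p}$-padded in $G(\delta,j)$ for all but at most $2m$ of the $p$ residues $j$.*

*Proof.* The vertical lines of these grids are $x=t\delta/p$ for $t\in\mathbb Z$, and each belongs to exactly one grid. They are $\delta/p$ apart, so at most one is within $\delta/(3p)$ of a given vertex. The same holds for horizontal lines. Each vertex thus rules out at most two grids. ∎

**Theorem 4.5.** *For either distance and any fixed $r>0$, there is a structure of $O(n)$ words that answers every $(5p,r)$-near neighbor query correctly in $O(m\log n)$ expected time. It never returns a trajectory farther than $5pr$ from the query.*

*Proof.* Put $\delta=3pr$. By Lemma 4.4, each trajectory is $r$-padded in at least half of the $p$ grids. Hence in some grid at least half of the trajectories are $r$-padded. Put their sketches for that grid in a dictionary, remove them, and repeat on the rest. This produces $O(\log n)$ dictionaries of total size $O(n)$.

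To answer a query, look up its sketch in each dictionary, using that dictionary's grid, and return any match. A trajectory within $r$ of $Q$ is $r$-padded in the grid it was assigned to, so it produces a match by Lemma 4.3(1). Every match is within $\sqrt2\,\delta<5pr$ of $Q$ by Lemma 4.3(2). ∎

### 4.3 Round disks provide an LSH family

This subsection is not needed for the main proof. It derives the collision bounds of [1, Theorems 4.4 and 4.10] together, with the same constant and two corrections.

**Theorem 4.6.** *Take $D$ disks of radius $R$, each centered uniformly at random in a region of area $A$. Let the shorter of $T,T'$ have $m_0$ vertices, and let $c\ge2$.*

1. *If $d(T,T')<2R/c$, then $\Pr[\sigma(T)=\sigma(T')]>1-\dfrac{8\pi R^2Dm_0}{cA}$.*
2. *If $d(T,T')>2R$, then $\sigma(T)\ne\sigma(T')$ whenever the disks cover the vertices of both trajectories.*

*Proof.* For (1), let $\rho=d(T,T')<R$. The shorter trajectory is $\rho$-padded unless some center lies in the annulus with radii $R-\rho$ and $R+\rho$ around one of its vertices. Each annulus has area $4\pi R\rho$, so this happens with probability at most $4\pi R\rho Dm_0/A$. Now apply Lemma 4.3(1). Part (2) is Lemma 4.3(2). ∎

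**The two corrections.** In [1], part (2) asks only that the trajectories meet some disk. This is insufficient. Take $T=(u,v)$ and $T'=(u,v')$, where the three points are pairwise more than $2R$ apart. With positive probability the disks cover $u$ and miss $v$ and $v'$. Both sketches then agree, although both distances exceed $2R$.

Part (1) is stated in [1] for $c>1$. For $c<2$ the bound is vacuous once $D\ge A/(4\pi R^2)$, which is fewer disks than a cover needs. For smaller $D$ it can fail. Take $D=1$, let $T$ be a single point well inside a large region, and let $T'$ densely sample a circle of radius almost $2R$ around it. The sketches differ with probability close to $9\pi R^2/A$, which exceeds $8\pi R^2/A$.

**Near neighbors with round disks.** Center disks of radius $R=8\pi mr$ at the points of a uniformly shifted lattice $R\mathbb Z^2+s$. They cover the plane, and the $O(1)$ disks containing a point are found in constant time. The annulus for $\rho=r$ around a vertex contains a center with probability at most $4\pi Rr/R^2=1/(2m)$. So for any set of trajectories, some shift makes at least half of them $r$-padded. The proof of Theorem 4.5 now applies unchanged, with approximation factor $2R/r=16\pi m$.

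## 5 MULTI RESOLUTION SKETCHES FOR NEAREST NEIGHBORS

**Theorem 5.1.** *For either distance, there is a randomized structure of $O(n)$ words with $O(m\log n)$ expected query time. For each fixed query, it returns a $9p$-approximate nearest neighbor with probability at least $9/10$.*

### 5.1 Description

Choose $j$ uniformly from $\{0,\dots,p-1\}$. For $i\ge0$, let $\sigma_i$ be the sketch for the grid $G(2^{-i},2^ij)$, which we call *layer $i$*. Let $\sigma_{-1}$ be constant.

All these grids have a corner at $(j/p,j/p)$, so each refines the previous one. Thus $\sigma_{i+1}(T)$ determines $\sigma_i(T)$: replace each cell by the cell containing it and, for an ordered sketch, delete consecutive repeats. Trajectories that agree on one layer therefore agree on all coarser layers.

Let $\lambda(T,T')$ be the last layer on which $T$ and $T'$ agree, or $\infty$ if they agree on all layers. By Lemma 4.3, $\lambda(T,T')=\infty$ exactly when $d(T,T')=0$. We keep only one data trajectory from each group at mutual distance zero.

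**Lemma 5.2.** *For every $j$, a tree of $O(n)$ words finds a data trajectory maximizing $\lambda(Q,\cdot)$ in $O(m\log n)$ expected time.*

*Proof.* We build the tree recursively on a set $X$ of trajectories. A singleton is a leaf. Otherwise, let $i$ be the last layer on which more than half of $X$ share a sketch. It exists because all sketches agree on layer $-1$ and all differ on sufficiently fine layers.

Let $Y$ be this majority and pick $P\in Y$. Layer $i+1$ splits $Y$ into classes $Y_1,\dots,Y_k$ of size at most $|X|/2$, so $k\ge2$. The node stores $i$, a pointer to $P$, and a dictionary of these classes. Its children are the trees for
$$Y_1,\ \dots,\ Y_k\qquad\text{and}\qquad X_0=(X\setminus Y)\cup\{P\}.$$

At this node, a query does one of three things.

- If $\sigma_i(Q)\ne\sigma_i(P)$, it continues in $X_0$. All members of $Y$ have the same value of $\lambda(Q,\cdot)$, so $P$ can stand for them.
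- If $\sigma_{i+1}(Q)$ is the sketch of some $Y_t$, it continues in $Y_t$. These are the only members of $X$ that agree with $Q$ on layer $i+1$.
- Otherwise it returns $P$. Here $P$ agrees with $Q$ on layer $i$, and no member of $X$ does so on layer $i+1$.

Each case retains a maximizer. Every child has at most $\lceil|X|/2\rceil$ members, so a query visits $O(\log n)$ nodes and spends $O(m)$ expected time at each.

Finally, the tree has at most $3(|X|-1)$ edges. Indeed, the $k+1$ children have $|X|+1$ members in total, so by induction the number of edges is at most
$$(k+1)+3(|X|-k)\le3(|X|-1).\qquad∎$$

### 5.2 The answer is an approximate nearest neighbor

*Proof of Theorem 5.1.* Return the trajectory $T$ found by Lemma 5.2. Let $T^*$ be a true nearest neighbor and put $\rho=d(Q,T^*)$.

If $\rho=0$, then $\lambda(Q,T)=\infty$ and the answer is exact. If $3p\rho>1$, any answer will do: every vertex of $Q$ is within $\rho$ of the unit square, so $d(Q,T)\le\rho+\sqrt2<9p\rho$.

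Otherwise choose $i\ge0$ with $3p\rho\le2^{-i}<6p\rho$. This $i$ does not depend on $j$. Since $p$ is odd, $j\mapsto2^ij$ permutes the residues modulo $p$. By Lemma 4.4, $Q$ is therefore $\rho$-padded on layer $i$ for all but at most $2m<p/10$ values of $j$.

When $Q$ is padded, Lemma 4.3(1) gives $\lambda(Q,T^*)\ge i$, and hence $\lambda(Q,T)\ge i$. Lemma 4.3(2) then gives
$$d(Q,T)\le\sqrt2\cdot2^{-i}<9p\rho.\qquad∎$$

### 5.3 Summary of near and nearest neighbor results

Since $p=O(m)$, Theorems 4.5 and 5.1 give the space, approximation and time bounds of [1, Theorem 4.11]. The nearest neighbor time is smaller by a factor $\log n$. The failure probability in Theorem 5.1 can be reduced in two ways.

**High probability.** Suppose that all data and query coordinates are multiples of $2^{-w}$, where $w\le n^{O(1)}$. Build trees for $k=\min(\lceil\log_2n\rceil,\,2m+1)$ distinct random values of $j$, and return the answer with the largest $\lambda$. Agreement on layer $w$ implies distance zero, so binary search finds each $\lambda$ with $O(\log n)$ sketch comparisons.

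By Section 5.2, an error requires all chosen values of $j$ to be among the at most $2m$ bad ones. This has probability at most $10^{-k}$, and is impossible if $k=2m+1$. We obtain failure probability at most $1/n$ and expected query time $O(m\log^2n)$. The space is $O(n\min(m,\log n))$ words, which is within the $O(nm)$ allowed for the input.

**A bounded range of distances.** Suppose, in the spirit of [1, Section 3], that the nearest neighbor distance $\rho$ lies in a given interval $[L,U]$. Build the near neighbor structure for the $\ell=\lceil\log_2(U/L)\rceil+1$ radii $L,2L,4L,\dots$. Query these in increasing order and return the first answer. Some radius lies in $[\rho,2\rho)$, so this is always an $O(m)$-approximation. It takes $O(n\ell)$ words and $O(m\ell\log n)$ expected time.

For constant $U/L$, both parts of the theorem therefore hold in $O(n)$ words with no error. By Section 4.3, this is also true with round disks.

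## 6 CONCLUSION

Padding is a property of a single trajectory, so it can be checked before any query arrives. This lets a near neighbor structure store each trajectory once without missing an answer. On nested grids, the same property turns nearest neighbor search into a search for the finest agreement. We leave open whether nearest neighbor queries can have failure probability $1/n$ within $O(n)$ words, at the same approximation and time bounds, when both $m$ and $U/L$ are unbounded.
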